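# Limits of Global Convergence for a Nonmonotone Algorithm in the Broyden Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2013) proposed a nonmonotone line search with an adaptive initial test step. On uniformly convex functions it keeps every Broyden update with parameter $\phi\ge0$ positive definite, and it makes the BFGS method ($\phi=0$) globally convergent. We construct examples showing where the convergence theorem stops. For every fixed $\phi>1$ and all line search parameters, the algorithm converges to a nonstationary point of a suitable strictly convex quadratic in two variables, from an open set of starting points. For the DFP method ($\phi=1$), when the search parameters satisfy $M=0$ or $\sigma\delta<1/2$, the algorithm can fail on a uniformly convex function whose Hessian has any prescribed Hölder exponent below $2/3$. In these examples the steps are asymptotically exact and the number of backtracks is eventually constant. In two variables, exponent $2/3$ forces convergence of every DFP run that has either of these two properties.

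**Keywords:** Broyden family, counterexample, DFP method, global convergence, nonmonotone line search

## INTRODUCTION

Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbf R^n. \tag{1}$$

A quasi-Newton method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the Broyden family is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,(s_k^TB_ks_k)\hat v_k\hat v_k^T,\qquad \hat v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{3}$$

The choice $\phi=0$ is BFGS. The choice $\phi=1$ is DFP, for which

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{4}$$

Powell (1971) proved that DFP with exact line searches converges on uniformly convex functions, and Dixon (1972) showed that exact searches make the iterates independent of $\phi$. Byrd *et al.* (1987) proved convergence with Wolfe searches for $0\le\phi<1$. Lenard (1975) and Yuan (1995) gave sufficient conditions for convergence of DFP with inexact searches. Powell (1986) used two-variable quadratics to show how slowly DFP corrects a large eigenvalue.

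The closest earlier work is Liu *et al.* (2026). They constructed nonconvergent DFP sequences satisfying the strong Wolfe conditions, for every Hölder exponent of the Hessian below $1$. They also proved convergence in the plane at exponent $1$. Their step lengths are chosen as part of the construction. In their basic example the relative line search errors alternate between about $1/4$ and $2/5$.

Zhang (2013) combined the nonmonotone technique of Grippo *et al.* (1986) with a rule that leaves no such choice. Theorem 1 of that paper gives positive definiteness for all $\phi\ge0$, while its Theorem 2 gives convergence for $\phi=0$. We ask how much of this gap can be closed. The argument of Byrd *et al.* (1987) covers $\phi<1$, as we recall below. Our results concern the remaining values:

- For $\phi>1$, convergence fails even on quadratics (Theorem 1).
- For $\phi=1$, with $M=0$ or $\sigma\delta<1/2$, it can fail at every Hölder exponent below $2/3$, with asymptotically exact steps (Theorem 2).
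- In the plane, $2/3$ is optimal for DFP runs whose steps are asymptotically exact or whose number of backtracks settles (Theorem 3).

Several devices in our treatment of DFP appear in Liu *et al.* (2026): a spiral onto a circle, a gradient correction at every second point, interpolation by disjoint cutoffs, and the scalar denoted here by $\Gamma$. What is new is that the objective itself must sustain the alternation of the steps. We show that near-exact steps damp this alternation only weakly. The example exploits the weak damping, and the convergence proof bounds its effect. The two arguments meet at $2/3$.

## NONMONOTONIC LINE SEARCH

Fix $\sigma>0$, $\beta,\delta\in(0,1)$ and an integer $M\ge0$. The memory lengths are any integers with $M_0=0$ and $0\le M_k\le\min\{M_{k-1}+1,M\}$. Zhang's search, called NLS, takes

$$\alpha_k=-\sigma\beta^{m(k)}\frac{g_k^Td_k}{\|d_k\|^2},$$

where $m(k)$ is the least nonnegative integer for which

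$$f(x_k+\alpha_kd_k)\le R_k-\delta\|\alpha_kd_k\|^2,\qquad R_k=\max_{0\le j\le M_k}f(x_{k-j}). \tag{5}$$

Put $u_k=d_k/\|d_k\|$ and $\ell_k=\|s_k\|$, and call $t_k=\sigma\beta^{m(k)}$ the multiplier. Then

$$s_k=-t_k(g_k^Tu_k)u_k,\qquad g_k^Ts_k=-\ell_k^2/t_k. \tag{6}$$

Write $G=\nabla^2f$ and $G_k=\int_0^1G(x_k+rs_k)\,dr$, so that $y_k=G_ks_k$. Define

$$\eta_k=\frac{s_k^Ty_k}{-g_k^Ts_k}=t_ku_k^TG_ku_k,\qquad \varepsilon_k=1-\eta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}. \tag{7}$$

The steps are *asymptotically exact* if $\varepsilon_k\to0$.

## ALGORITHM

1° Choose $x_0$, the search parameters and $\phi\ge0$. Take $B_0=I$ unless another symmetric positive definite matrix is specified. Set $k=0$.

2° Stop if $g_k=0$. Otherwise compute $d_k$ from (2).

3° Find $\alpha_k$ by NLS and form $x_{k+1}$.

4° Compute $B_{k+1}$ from (3), increase $k$ and return to 2°.

**Remark:** For $t>0$, replacing $f,B_k,\sigma,\delta$ by $tf,tB_k,\sigma/t,t\delta$ preserves the iterates and the errors $\varepsilon_k$, and divides the multipliers by $t$. The bound $\delta<1$ is never used below.

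**Theorem and proof:** We use the assumptions of Zhang (2013).

**H1:** $f$ is twice continuously differentiable.

**H2:** $L_0=\{x:f(x)\le f(x_0)\}$ is convex, and $G(x)\succeq c_1I$ on $L_0$ for some $c_1>0$.

Then $L_0$ is compact and contains a unique minimizer $x^*$. The algorithm is well defined, with every $B_k$ positive definite (Zhang, 2013, Theorem 1). The letters $c,C$ denote positive constants independent of $k$.

**Lemma 1:** Under H1 and H2, every infinite run has $\inf t_k>0$ and $\sum\ell_k^2<\infty$. Either $x_k\to x^*$ or $\inf\|g_k\|>0$.

**Proof:** Write $f_k=f(x_k)$. By (5), $R_k$ is nonincreasing. Thus the iterates lie in $L_0$ and all trial points lie in a fixed ball. A trial step $s$ with multiplier $t$ satisfies $f(x_k+s)\le f_k-(1/t-C)\|s\|^2$, so $\inf t_k>0$. By (6), $|f_{k+1}-f_k|\le C\ell_k^2$.

Put $J_k=R_k-f_{k+1}\ge\delta\ell_k^2$. Then $R_k-f_k\le CJ_k$, and hence

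$$J_{k-1}\le R_{k-1}-R_k+CJ_k.$$

There is $j\in[k,k+M]$ with $R_{k+M+1}=f_{j+1}$, so $J_j\le R_k-R_{k+M+1}$. Applying the displayed inequality at most $M$ times gives $J_k\le C(R_k-R_{k+M+1})$. Therefore $\sum\ell_k^2<\infty$, and $f_k$ converges. If $\inf\|g_k\|=0$, its limit is $f(x^*)$, and $x_k\to x^*$. ∎

**Remark:** For $0\le\phi<1$, convergence follows by the trace and determinant argument of Byrd *et al.* (1987). Suppose $\inf\|g_k\|>0$ and put $\gamma_k=g_k^TH_kg_k$. Formula (3) gives

$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=\frac{\|y_k\|^2}{s_k^Ty_k}+\frac{\phi\|g_k+y_k/\eta_k\|^2-\|g_k\|^2}{\gamma_k},\qquad \frac{\det B_{k+1}}{\det B_k}\ge\frac{\eta_k\gamma_k}{|g_k^Ts_k|}.$$

Since $\eta_k\ge c$ and $y_k\to0$, we have $\operatorname{tr}B_K+c\sum_{k<K}\gamma_k^{-1}\le CK$. Hence $\prod_{k<K}\gamma_k\ge c^K$. As $g_k^Ts_k\to0$, the determinant grows faster than any exponential, which contradicts the trace bound.

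**Theorem 1:** Fix $\phi>1$, any search parameters and any $K>1$. There are $C,\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$ and

$$f(x)=\tfrac12x^TGx,\qquad G=\frac1{2\sigma}\operatorname{diag}(1,\kappa).$$

If the absolute ratio of the two components of $g_0$ lies in $[1/K,K]$, then the iterates started with $B_0=I$ converge to a point $x_\infty$ with

$$f(x_\infty)\ge(1-C\kappa)f(x_0)>0.$$

**Proof:** All constants in this proof are independent of $\kappa$. In particular $c\le t_k\le\sigma$, as in Lemma 1.

Use the variables $X=G^{1/2}x$. Formulas (2) and (3) and the numbers $\eta_k$ are invariant under this change. The gradient becomes $X$, we have $y=s$, and $B_0$ becomes $G^{-1}$. Write the unit direction of step $k$ and its normal as

$$U_k=(\cos\Theta_k,-\sin\Theta_k)^T,\qquad V_k=(\sin\Theta_k,\cos\Theta_k)^T.$$

With $W_k=1+|\Theta_k|/\sqrt\kappa$, we have

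$$c_0W_k^{-2}\le\eta_k=\frac{t_k}{U_k^TG^{-1}U_k}\le\frac12 \tag{8}$$

for a constant $c_0\in(0,1)$. By the secant equation we may write

$$B_{k+1}=U_kU_k^T+h_k^{-1}V_kV_k^T,\qquad X_{k+1}=-a_kU_k+b_kV_k,\qquad z_k=\frac{a_k^2}{h_kb_k^2}.$$

Formula (3) gives

$$h_k^{-1}=V_k^TB_kV_k+(\phi-1)\frac{(V_k^TB_kU_k)^2}{U_k^TB_kU_k}. \tag{9}$$

By scaling and reflection, assume $X_0=(-\sin\alpha,\cos\alpha)^T$ with $\alpha\asymp\sqrt\kappa$. Here $\asymp$ means that the ratio lies between two positive constants. Then $\tan\Theta_0=\kappa/\tan\alpha\asymp\sqrt\kappa$, and

$$a_0=\varepsilon_0\sin(\alpha+\Theta_0)\asymp\sqrt\kappa,\qquad b_0=\cos(\alpha+\Theta_0)=1-O(\kappa).$$

The right side of (9) lies between $V_k^TB_kV_k$ and $\phi V_k^TB_kV_k$. Thus $h_0\asymp\kappa$ and $z_0\asymp W_0\asymp1$. Fix a lower bound $\underline z\in(0,1/2]$ for $z_0$.

Suppose $a_k,b_k>0$. The next direction is $a_kU_k-h_kb_kV_k$, so $\Theta_{k+1}=\Theta_k+\vartheta$ with $\tan\vartheta=\sqrt{h_k/z_k}$. Direct substitution gives

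$$a_{k+1}=\varepsilon_{k+1}a_k(1+1/z_k)\cos\vartheta,\qquad b_{k+1}=b_k(1-h_k)\cos\vartheta,$$

$$\frac{h_k}{h_{k+1}}=\cos^2\vartheta\left[1+\frac{h_k^2}{z_k}+\frac{(\phi-1)(1-h_k)^2}{1+z_k}\right].$$

For $z_k\ge\underline z$ and small $h_k$, it follows that $b_{k+1}=(1+O(h_k))b_k$ and

$$\frac{h_k}{h_{k+1}}=(1+O(h_k))\frac{z_k+\phi}{z_k+1},\qquad z_{k+1}=(1+O(h_k))\,\varepsilon_{k+1}^2\frac{(1+z_k)(z_k+\phi)}{z_k}. \tag{10}$$

Put $C_1=1+\phi+\phi/\underline z$, and fix $C_2\ge C_1/c_0$ that also bounds $z_0$. We prove by induction that

$$a_k,b_k>0,\qquad h_k\le h_0,\qquad \underline z\le z_k\le C_2W_k^2,\qquad W_k\le\overline W.$$

The constant $\overline W$ is specified below, and $\kappa_0$ is chosen after it.

Assume these statements up to index $k$. For small $\kappa$, (10) gives

$$\frac{h_k}{h_{k+1}}\ge1+\frac{\phi-1}{2(1+z_k)}. \tag{11}$$

Hence $\sqrt{h_k}-\sqrt{h_{k+1}}\ge c'\sqrt{h_k}/z_k$, where $c'$ depends only on $\phi$ and $\underline z$. Since $\vartheta\le\sqrt{h_k/z_k}$,

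$$W_{k+1}\le W_k\left(1+\frac{\sqrt{C_2}}{c'}\,\frac{\sqrt{h_k}-\sqrt{h_{k+1}}}{\sqrt\kappa}\right).$$

Multiplying these inequalities gives $W_{k+1}\le W_0\exp\big(\sqrt{C_2h_0/\kappa}/c'\big)$. The right side has a bound independent of $\kappa$, which we take as $\overline W$.

For small $\kappa$, (8) shows that one factor $\varepsilon_{k+1}$ absorbs the factor $1+O(h_k)$ in (10). Therefore

$$z_{k+1}\le(1-c_0W_{k+1}^{-2})z_k+C_1\le C_2W_{k+1}^2.$$

Also $z_{k+1}\ge1/2$, because $\varepsilon_{k+1}\ge1/2$ and $(1+z)(z+\phi)/z\ge4$. Positivity of $a_{k+1}$ and $b_{k+1}$ is clear, so the induction is complete.

Now $z_k$ is bounded. By (11), $h_k$ decreases geometrically and $\sum h_k=O(\kappa)$. Thus $a_k\to0$, and $b_k$ decreases to a limit $1-O(\kappa)$. The angles $\Theta_k$ increase and are bounded. So $X_k$ converges to a point of norm $1-O(\kappa)$. ∎

From now on $\phi=1$. In the plane, say that $(v,w,\Gamma)$ *represents* a positive definite matrix $H$ at $g$ if

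$$H=vv^T+\Gamma ww^T,\qquad \Gamma>0,\qquad g^Tw=1.$$

Put $A=-g^Tv$. The search direction, and the length of the step with multiplier $1$, are

$$d=Av-\Gamma w,\qquad \ell=\frac{\Gamma+A^2}{\|Av-\Gamma w\|}. \tag{12}$$

**Lemma 2:** Let $v^Ty\ne0$, put $\tau=w^Ty/v^Ty$, and suppose $1+A\tau\ne0$. Define

$$w^+=\frac{w-\tau v}{1+A\tau},\qquad \Gamma^+=\Gamma\,\frac{(1+A\tau)^2}{1+\Gamma\tau^2},\qquad v^+=\frac{v+\Gamma\tau w}{\sqrt{1+\Gamma\tau^2}}. \tag{13}$$

Then $y^Tw^+=0$, and:

(a) $(v^+,w^+,\Gamma^+)$ also represents $H$ at $g$.

(b) If $s^Ty>0$, then $(s/\sqrt{s^Ty},w^+,\Gamma^+)$ represents the DFP update of $H$ at $g+y$.

**Proof:** Expanding gives $y^Tw^+=0$ and (a). Since $v^+v^{+T}=Hyy^TH/y^THy$, (b) follows from (4). ∎

We now construct the DFP example. Fix an integer $N\ge3$ and $\xi\in(0,1)$. Choose a $C^2$ function $E$, supported in $[1,2]$, with $E(1+\rho)=\rho^N$ for small $\rho\ge0$. Set

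$$F(x)=\int_0^{\|x\|}r(1-E(r))\,dr,\qquad \nabla F(x)=(1-E(\|x\|))x.$$

By cutting $E$ off close to $1$, we arrange $\|\nabla^2F-I\|\le\xi/2$.

For $\|x\|=1+\rho$ with small $\rho>0$, put $e=\rho^N$, $g=\nabla F(x)$ and $p=x/\|x\|$. Let $p^\perp$ be $p$ rotated counterclockwise through a right angle. Suppose that $(v,g/\|g\|^2,\Gamma)$ represents $H$ at $g$, and put

$$\lambda=\sqrt{\Gamma/e},\qquad \omega=\frac{\lambda}{e\rho}.$$

For $\nu>0$, call $(x,H)$ *$\nu$-admissible* if:

- **(A1)** $1/2\le\Gamma/e^7\le2$, and also $\Gamma\le e^7$ if $\nu\ne1$;
- **(A2)** $\|v-\nu p^\perp\|\le\rho$ and $e\lambda\le\nu A\le3e\lambda$;
- **(A3)** the length in (12) satisfies $|\ell/\lambda-1/2|\le e/\rho$.

Thus $\lambda\asymp e^3$ and $\omega\asymp e^2/\rho$. Values $\nu\ne1$ are needed only once, to start from $B_0=I$. In Lemmas 3 and 4 and Theorem 2, order symbols refer to $\rho\to0$ and are uniform for fixed $N$ and $\nu$.

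**Lemma 3:** Let $(x_0,H_0)$ be $\nu$-admissible with $\rho$ sufficiently small. There is $z=O(\omega\lambda)$ such that two DFP steps with multiplier $1$ and gradients

$$g_0=\nabla F(x_0),\qquad g_1=\nabla F(x_1)+z,\qquad g_2=\nabla F(x_2)$$

lead to a $1$-admissible pair. Their lengths are $\ell_0=(\frac12+o(1))\lambda$ and $\ell_1=(2+o(1))\lambda$. Step $i$ has $\varepsilon_i=(1+o(1))e$, increases the polar angle by $(1+o(1))\ell_i$, and decreases the radius by $(\frac12+o(1))\ell_i^2$.

**Proof:** *First step.* By (12), (A2) and (A3), $\nu A=(2+o(1))e\lambda$ and $u_0=p^\perp+o(1)$. Since $g_0^Tu_0=-\ell_0$, in fact $u_0=p^\perp+O(\lambda)$. Let $p_0=p+O(\lambda)$ be the corresponding unit normal to $u_0$. Prescribe

$$y_0=(\ell_0-a_0)u_0-\zeta\lambda p_0,\qquad a_0=\frac{e\lambda}2,\qquad \zeta=\begin{cases}0,&\Gamma\le e^7,\\4N\omega,&\Gamma>e^7.\end{cases}$$

Then $-g_1^Tu_0=a_0$, so $\varepsilon_0=(1+o(1))e$. By (A3),

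$$\tilde z:=g_1-(1-e)x_1=(e\ell_0-a_0)u_0-\zeta\lambda p_0=O(\omega\lambda).$$

In Lemma 2(b) we have $\tau=O(\omega)$. The new values of $v$, $A$ and $\Gamma$ are $u_0/\sqrt{\eta_0}$, $a_0/\sqrt{\eta_0}$ and $(1+O(e\lambda))\Gamma$. Formula (12) gives

$$u_1=u_0+O(\lambda),\qquad \ell_1=(1+O(e))\Gamma/a_0=2\lambda(1+O(e)).$$

*Second step.* For $i=0,1$ we have $x_i^Tu_i=-(1+o(1))\ell_i$ and $u_i=p^\perp+O(\lambda)$. This proves the assertions about angles and radii. In particular $E(\|x_i\|)=e+O(\lambda^2)$ for $i\le2$. Thus $z=\tilde z+O(\lambda^2)=O(\omega\lambda)$, and

$$y_1=(1-e)s_1-\tilde z+O(\lambda^2).$$

Consequently

$$a_1:=-g_2^Tu_1=e\ell_1+e\ell_0-a_0+O(\lambda^2)=e\lambda\left(\tfrac32+\ell_0/\lambda+O(e)\right).$$

So $\varepsilon_1=(1+o(1))e$. Lemma 2(b) and (12) give, as before, $\ell_2=(1+O(e))\Gamma/a_1$. That is,

$$\frac{\ell_2}{\lambda}=\frac1{3/2+\ell_0/\lambda}+O(e). \tag{14}$$

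*The new pair.* Let $p_2=x_2/\|x_2\|$. Apply Lemma 2(a) with $y=p_2^\perp$, which makes $w=g_2/\|g_2\|^2$. Denote the resulting quantities by primes.

We have now used (13) three times. Call $p^Ty/(p^\perp)^Ty$ the slope of a vector $y$. Since $\lambda=o(\omega)$, the slopes of $p^\perp,y_0,y_1,p_2^\perp$ are

$$0,\qquad-2\zeta,\qquad\zeta/2,\qquad0,$$

up to $o(\omega)$. In each use of (13), $w=p+o(1)$ is orthogonal to the preceding vector of this list. Also $v=p^\perp+o(1)$, apart from the factor $\nu$ in the first use. The three values of $\tau$ are therefore $-2\zeta/\nu$, $5\zeta/2$ and $-\zeta/2$, up to $o(\omega)$. The corresponding values of $A/(e\lambda)$ are $2/\nu$, $1/2$ and $2$, up to $o(1)$. Since $\zeta=0$ unless $\nu=1$,

$$\log\frac{\Gamma'}\Gamma=2e\lambda\zeta\left(-4+\tfrac54-1\right)+o(e\lambda\omega).$$

Moreover $\rho-\rho'=(\frac{17}8+o(1))\lambda^2$ and $\lambda^2/\rho=e\lambda\omega$. Hence

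$$\log\frac{\Gamma'}{e'^7}-\log\frac\Gamma{e^7}=\left(\frac{119N}8-\frac{15\zeta}{2\omega}+o(1)\right)e\lambda\omega.$$

This change is $o(1)$. It is positive when $\Gamma\le e^7$ and negative otherwise, so (A1) is preserved.

We have $v'=p_2^\perp+O(e)$ and $A'=(2+o(1))e\lambda$, which give (A2) with $\nu=1$. Finally $\lambda'/\lambda=1+O(e\lambda\omega)$, so (14) yields

$$\left|\frac{\ell_2}{\lambda'}-\frac12\right|\le\frac e{3\rho}+O(e)\le\frac{e'}{\rho'}.$$

This is (A3). ∎

**Lemma 4:** Iterate Lemma 3 from an admissible pair with sufficiently small $\rho$. Then $\|g_k\|\to1$ and $\varepsilon_k\to0$. There is $\tilde f\in C^2(\mathbf R^2)$, equal to $F$ for $\|x\|\ge2$, such that $\nabla\tilde f(x_k)=g_k$ and $\|\nabla^2\tilde f-I\|\le\xi$. Its Hessian is Hölder continuous with exponent $\theta_N=(2N-1)/(3N)$.

**Proof:** Put $\rho_k=\|x_k\|-1$ and $b_k=\rho_k^{3N}$. By Lemma 3 and (A1), $b_k/3\le\ell_k\le3b_k$ and $\rho_k-\rho_{k+1}\asymp\rho_k^{6N}$. Thus $\rho_k$ decreases to zero, which gives both limits.

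We claim that $\|x_k-x_i\|\ge b_i/10$ for $k>i$. Otherwise $\rho_i-\rho_k<b_i/10$, and so $\ell_j\ge b_i/4$ for $i\le j<k$. The total polar angle $\Theta$ covered by these steps then satisfies $\Theta\ge b_i/5$ and $\rho_i-\rho_k\ge b_i\Theta/9$. Hence $\Theta<0.9$, and $\|x_k-x_i\|\ge\sin\Theta\ge b_i/10$. This is a contradiction.

Let $\chi$ be smooth, equal to $1$ near the origin and supported in the unit disc. Put

$$P_k(x)=\chi\!\left(\frac{30(x-x_k)}{b_k}\right)\big(g_k-\nabla F(x_k)\big)^T(x-x_k),\qquad \tilde f=F+\sum_kP_k.$$

The discs of radius $b_k/30$ about the $x_k$ are disjoint. Lemma 3 gives $\|g_k-\nabla F(x_k)\|\le Cb_k^{1+\theta_N}$, so

$$\|D^jP_k\|_\infty\le Cb_k^{2+\theta_N-j}\qquad(0\le j\le3).$$

The series therefore converges in $C^2$, and its Hessian has norm at most $\xi/2$ when the initial $\rho$ is small. The bounds for $j=2,3$ give a common $\theta_N$-Hölder constant for all the $\nabla^2P_k$. Any two points meet at most two supports, so the Hessian of the sum is Hölder continuous too. So is $\nabla^2F$, which is bounded and Lipschitz. ∎

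**Theorem 2:** Let $n\ge2$, $\phi=1$ and $0<\theta<2/3$. Suppose that $M=0$ or $\sigma\delta<1/2$. There are a uniformly convex $f\in C^2(\mathbf R^n)$, whose Hessian is $\theta$-Hölder on bounded sets, and a point $x_0$ such that the run with $B_0=I$ satisfies

$$\lim\|g_k\|>0,\qquad \varepsilon_k\to0,\qquad m(k)=m(1)\quad(k\ge1).$$

If $B_0$ may be chosen freely, one can also require $\|tG(x)-I\|\le\xi$ everywhere, for any given $\xi>0$. Here $t$ is the largest of the numbers $\sigma\beta^j$, $j\ge0$, with $\delta t<1/2$.

**Proof:** It suffices to treat $n=2$. For each further variable, add its square divided by $2t$ to the objective and start it at zero.

Write $t=\sigma\beta^{j_0}$ and choose $N$ with $\theta_N\ge\theta$. We may assume $\xi<\min\{1-2\delta t,1-\beta\}$. Take $f=\tilde f/t$ and use the scaling remark. For $\tilde f$, the trial multipliers are $r=\beta^{j-j_0}$ and the constant in (5) is $\delta t$.

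*The search selects the constructed steps.* Taylor's formula gives

$$\tilde f(x_k+rs_k)-\tilde f(x_k)=\left(-r+\tfrac12r^2(1+\xi')\right)\ell_k^2,\qquad|\xi'|\le\xi.$$

Thus $r=1$ passes (5). If $\sigma\delta<1/2$, it is the first trial. Otherwise $M=0$ and $\delta t\ge\beta/2$. Every earlier trial has $r\ge1/\beta$ and fails, because

$$-r+\tfrac12r^2(1-\xi)+\delta tr^2\ge\tfrac12r^2(1-\beta-\xi)>0.$$

*An admissible pair can be reached from $B_0=I$.* After scaling, $H_0=\nu^2I$ with $\nu=t^{-1/2}$. Fix $R=\max\{4,6\beta/(1-\beta)\}$. Take $r=\beta^{j-j_0}$ with $j$ large, and define $\rho$ by $r=\frac34e^7$. For a unit vector $p$ and an angle $\varphi$ with $\frac32\le\nu^2\varphi/\sqrt{er}\le\frac52$, set

$$\hat p=p\cos\varphi+p^\perp\sin\varphi,\quad x_1=(1+\rho)p,\quad g_1=\nabla F(x_1),\quad x_0=x_1+R\hat p,\quad g_0=\frac Rr\hat p.$$

Then $s_0=-rg_0$ is the step with multiplier $r$. The vector $-y_0$ makes an angle $\varphi'=(1+O(r))\varphi$ with $p$. By (4),

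$$H_1=vv^T+r(1+O(r))\hat p\hat p^T,\qquad v=\nu(p^\perp\cos\varphi'-p\sin\varphi').$$

This gives a representation at $g_1$ with

$$\Gamma=(1+o(1))r,\qquad A=(1+o(1))\nu\varphi,\qquad v=\nu p^\perp+O(\varphi).$$

Apply Lemma 2(a) with $y=p^\perp$. Here $\tau=O(\varphi)$, so the three estimates persist. Conditions (A1) and (A2) hold, and (12) gives $\ell/\lambda=(1+o(1))\sqrt{er}/(\nu^2\varphi)$. As $\varphi$ varies, this ratio passes continuously from about $2/3$ to about $2/5$. Choose $\varphi$ so that it equals $1/2$.

Now $(x_1,H_1)$ is $\nu$-admissible, and we construct $\tilde f$ from it. Starting the run at this pair proves the assertion with free $B_0$.

*The first step can be realized.* Let $\bar p=(g_0-x_0)/\|g_0-x_0\|=p+o(1)$. Add to $\tilde f$ the convex function

$$\Psi(x)=K_1(\bar p^Tx-3)_+^3+K_2(-\bar p^Tx-3)_+^3,$$

which has a Lipschitz Hessian. Since $\bar p^Tx_0\ge4$ and $\nabla\tilde f(x_0)=x_0$, we can choose $K_1>0$ so that the gradient of the sum at $x_0$ is $g_0$. Then $\Psi(x_0)\ge\|g_0-x_0\|/3$, which tends to infinity with $j$. So $x_1$ passes (5) when $j$ is large.

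The earlier trial points are $x_1-R(\beta^{-i}-1)\hat p$ for $1\le i\le j$. They satisfy $\bar p^Tx\le-4$, so all of them fail once $K_2$ is large. All later iterates and trial points lie in $\|x\|\le3$, where $\Psi=0$. Thus $f=(\tilde f+\Psi)/t$ has the required run. ∎

To prove sharpness we use a discrete form of the inequality of Young (1936).

**Lemma 5:** Let $\theta>1/2$, let $\lambda_k>0$, and put $S_{ij}=\sum_{k=i}^{j-1}\lambda_k$. Suppose that two sequences in a Euclidean space satisfy $\|Z_j-Z_i\|\le KS_{ij}^\theta$ and $\|G_j-G_i\|\le K'S_{ij}^\theta$ for $a\le i<j\le b$. Then

$$\left|\sum_{k=a}^{b-1}\langle Z_k,G_{k+1}-G_k\rangle-\langle Z_a,G_b-G_a\rangle\right|\le C_\theta KK'S_{ab}^{2\theta}.$$

**Proof:** In a partition with $r$ interior points, some interior point has neighbours $i,j$ with $S_{ij}\le2S_{ab}/r$. Deleting it changes the sum by at most $KK'(2S_{ab}/r)^{2\theta}$. Delete all interior points in this way and use $\sum r^{-2\theta}<\infty$. ∎

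**Theorem 3:** Let $n=2$ and $\phi=1$, with any positive definite $B_0$ and any search parameters. Assume H1 and H2, and let $G$ be $\theta$-Hölder on $L_0$. An infinite run converges to $x^*$ in each of these cases:

(a) $\theta\ge2/3$, and either $m(k)$ is eventually constant or $\varepsilon_k\to0$.

(b) $\theta>1/2$, $m(k)$ is eventually constant, and $\liminf\varepsilon_k>0$.

**Proof:** We may take $\theta=2/3$ in (a) and $\theta<1$ in (b). Suppose the run does not converge. By Lemma 1, $\inf\|g_k\|>0$, $\sum\ell_k^2<\infty$ and $g_k^Tu_k\to0$. In the plane this implies $u_{k+1}=\pm u_k+o(1)$. If $\varepsilon_k\to0$, then (7) gives $t_{k+1}/t_k\to1$. So in all cases $t_k$ is eventually constant, and we scale it to $1$. All estimates below are for sufficiently large indices. Put

$$a_k=\varepsilon_k\ell_k,\qquad q_k=|\varepsilon_k|,\qquad D_k=\ell_{k+1}-\ell_k,\qquad\lambda_k=\max\{\ell_k,\ell_{k+1},\ell_{k+2}\}.$$

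Then $\sum\lambda_k^2<\infty$.

*Step 1: Basic relations.* The vectors $g_k$ and $G_ku_k$ are bounded, with $\|g_k\|\ge c$, $g_k^Tu_k\to0$ and $u_k^TG_ku_k\ge c$. Hence the matrices with columns $g_k,G_ku_k$ have uniformly bounded inverses. Define the bounded vectors $w_k$ by $w_k^Tg_k=1$ and $w_k^TG_ku_k=0$.

By (4), $H_{k+1}$ has a representation $(u_k/\sqrt{\eta_k},w_k,\Gamma_k)$ at $g_{k+1}$, with $A=a_k/\sqrt{\eta_k}$. Formula (12) reads $\eta_k\Gamma_k+a_k^2=\ell_{k+1}(|a_k|+O(\Gamma_k))$, or

$$|a_k|(\ell_{k+1}-|a_k|)=\eta_k\Gamma_k(1+O(\ell_{k+1})). \tag{15}$$

It follows from (15) and (12) that

$$0<|a_k|<\ell_{k+1},\qquad\Gamma_k\le C|a_k|\ell_{k+1},\qquad u_{k+1}=\operatorname{sgn}(\varepsilon_k)u_k+O(\ell_{k+1}). \tag{16}$$

With $S_{ij}$ as in Lemma 5, we obtain

$$\|G_j-G_i\|+|\varepsilon_j-\varepsilon_i|\le C_0S_{ij}^\theta. \tag{17}$$

Set $Y_k=\Gamma_k^{-1/2}$ and $\psi_k=w_k^T(G_{k+1}-G_k)u_k/\eta_k=O(\lambda_k^\theta)$. In the update with $y_{k+1}$,

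$$A\tau=a_k\frac{w_k^TG_{k+1}u_{k+1}}{u_k^TG_{k+1}u_{k+1}}=a_k\psi_k+O(\lambda_k^2),$$

because $2\theta>1$. Thus (13) gives

$$Y_{k+1}=Y_k\big(1-a_k\psi_k+O(\lambda_k^2)\big). \tag{18}$$

By (16), $Y_k\to\infty$. We will show that $Y_k$ is bounded.

*Step 2: We have $q_k\le1-c$.* Uniform convexity gives $\varepsilon_k\le1-c$. Suppose that $\varepsilon_k\le-1+\xi$ for arbitrarily large $k$, where $0<\xi\le1/4$. For $k-M\le j\le k$, (17) gives $\varepsilon_j\le-1+2\xi$, and (16) gives $\ell_j\le2^M\ell_k$. Hence

$$f(x_j)-f(x_{j+1})=\tfrac12(1+\varepsilon_j+o(1))\ell_j^2\le2\xi4^M\ell_k^2.$$

Now (5) requires $\delta\le2\xi(M+1)4^M$, which is false for small $\xi$.

*Step 3: The alternation of step lengths is damped.* The right sides of (15) at $k+1$ and at $k$ have ratio $1+O(\lambda_k^\theta)$. Dividing the left sides by $\ell_{k+1}$ gives

$$q_{k+1}\ell_{k+2}-q_{k+1}^2\ell_{k+1}=q_k\ell_k-q_k^2\ell_k^2/\ell_{k+1}+O(\lambda_k^{1+\theta}).$$

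By (17) we may replace $q_{k+1}$ with $q_k$. Then

$$q_kD_{k+1}=-(1-\mu_k)q_kD_k+O(\lambda_k^{1+\theta}),\qquad\mu_k=q_k(1+\ell_k/\ell_{k+1}).$$

By (16), $q_k\le\mu_k\le1+q_k$. Step 2 gives $|1-\mu_k|\le\max\{1-q_k,q_k\}\le1-cq_k$. Therefore

$$q_k|D_{k+1}|\le(1-cq_k)q_k|D_k|+C\lambda_k^{1+\theta}. \tag{19}$$

In case (a), the function $r\mapsto r^{4/3}$ is increasing on $[0,\lambda_k]$, with Lipschitz constant $\frac43\lambda_k^{1/3}$. Together with (17), this turns (19) into

$$q_{k+1}|D_{k+1}|^{4/3}\le(1-cq_k)q_k|D_k|^{4/3}+C\lambda_k^2.$$

This is where the exponent $2/3$ is needed. Summing gives $\sum q_k^2|D_k|^{4/3}<\infty$. By the Cauchy–Schwarz inequality,

$$\sum q_k|D_k|^{2/3}\lambda_k<\infty. \tag{20}$$

Since $|D_k|\le\lambda_k$, this implies

$$\sum q_k|D_k|\lambda_k^\theta<\infty. \tag{21}$$

In case (b), (19) gives $|D_{k+1}|\le(1-c)|D_k|+C\lambda_k^{1+\theta}$, so $\sum|D_k|^{2/(1+\theta)}<\infty$. Since $\lambda_k^\theta\le\lambda_k^{1-\theta}$, Hölder's inequality again gives (21).

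*Step 4: Reduction of (18).* Suppose $\varepsilon_k<0$, which occurs only in case (a). By (16), $\|x_{k+2}-x_k\|\le|D_k|+C\lambda_k^2$. Parametrizing the segments that define $G_k$ and $G_{k+1}$ from their common endpoint gives

$$\|G_{k+1}-G_k\|\le C\big(|D_k|^{2/3}+\lambda_k^{4/3}\big).$$

By (20), the sum of $|a_k\psi_k|$ over these indices is finite.

Suppose $\varepsilon_k>0$. Then $\ell_{k+1}-a_k=\eta_k\ell_k+D_k$. Multiplying (15) by $\varepsilon_k/\eta_k$ and using (16) gives $|a_k^2-\varepsilon_k\Gamma_k|\le Ca_k(q_k|D_k|+\lambda_k^2)$. Hence

$$\big|a_k-\sqrt{\varepsilon_k\Gamma_k}\big|\le C(q_k|D_k|+\lambda_k^2).$$

By (21), equation (18) now takes the form

$$Y_{k+1}-Y_k=-\sqrt{(\varepsilon_k)_+}\,\psi_k+\zeta_kY_k,\qquad\sum|\zeta_k|<\infty. \tag{22}$$

*Step 5: Cancellation in the remaining sum.* Fix a large $k_0$ and split the indices $k_0\le k<K$ into consecutive blocks. The block starting at $i$ consists of all $k\in[i,K)$ with $C_0S_{ik}^\theta\le q_i/2$. Let $j-1$ be its last index. Then $S_{ij}\le C$. By (17), $\varepsilon_k$ keeps its sign on the block and $q_i/2\le q_k\le3q_i/2$. Negative blocks contribute nothing to the first term on the right of (22).

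On a positive block put $Z_k=\sqrt{\varepsilon_k}\,w_ku_k^T/\eta_k$. In the Frobenius inner product, $\sqrt{\varepsilon_k}\,\psi_k=\langle Z_k,G_{k+1}-G_k\rangle$. By (16), (17) and the bounded inverses of Step 1,

$$\|Z_k\|\le C\sqrt{q_i},\qquad\|Z_{k'}-Z_k\|\le Cq_i^{-1/2}S_{kk'}^\theta\qquad(i\le k\le k'<j).$$

Apply Lemma 5 on $[i,j-1]$ and bound the last term directly. Since $S_{i,j-1}^\theta\le Cq_i$,

$$\left|\sum_{k=i}^{j-1}\sqrt{\varepsilon_k}\,\psi_k\right|\le C\sqrt{q_i}\,S_{ij}^\theta+Cq_i^{-1/2}S_{i,j-1}^{2\theta}\le C\sqrt{q_i}\,S_{ij}^\theta.$$

For the final block this is at most $C$. Every other block has $q_i<2C_0S_{ij}^\theta$. Also, (16) gives $q_k^{-1/2}\le C\lambda_kY_k$. The contribution of such a block is therefore at most

$$Cq_i^{-1/2}S_{ij}^{2\theta}\le Cq_i^{-1/2}S_{ij}\le C\sum_{k=i}^{j-1}\lambda_k^2Y_k.$$

Summing (22), we obtain

$$Y_K\le C+\sum_{k=k_0}^{K-1}\big(C\lambda_k^2+|\zeta_k|\big)Y_k.$$

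The coefficients are summable, so the discrete Gronwall inequality bounds $Y_K$. This contradicts $Y_k\to\infty$. ∎

**Corollary:** Let $\phi=1$, $\sigma\delta<1/2$, $M\ge0$ and $0<\theta\le1$. Consider the uniformly convex $C^2$ functions on $\mathbf R^2$ whose Hessian is $\theta$-Hölder on bounded sets and satisfies $G\preceq2(1/\sigma-\delta)I$. The algorithm reaches or converges to the minimizer for every such function, every $x_0$ and every positive definite $B_0$ if and only if $\theta\ge2/3$.

**Proof:** The Hessian bound makes the first trial pass (5), so Theorem 3(a) gives sufficiency. Since $2(1/\sigma-\delta)>1/\sigma$, the last assertion of Theorem 2 gives necessity. ∎

## CONCLUSION

Positive definiteness under NLS holds for all $\phi\ge0$, but global convergence under H1 and H2, for all search parameters, holds exactly when $\phi<1$.

- For $\phi>1$, no smoothness assumption restores it. On an ill-conditioned quadratic, the whole infinite run may remove an arbitrarily small fraction of the initial objective value.
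- For DFP in the plane, with $M=0$ or $\sigma\delta<1/2$, the critical Hölder exponent is exactly $2/3$ among runs whose number of backtracks settles. The same holds among asymptotically exact runs.
- Accurate steps can demand more smoothness than short ones. If the number of backtracks settles and $\liminf\varepsilon_k>0$, every exponent above $1/2$ suffices for DFP in the plane.

Theorem 3 does not cover dimensions above two, or runs in which $m(k)$ keeps changing and the steps are not asymptotically exact. We do not determine the critical exponent in those cases.
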